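# Diffusion Multi-unit Auctions with the Fewest Removed Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $K$ identical items to buyers who have diminishing marginal values and who hear of the sale only by invitation. The layer-based diffusion mechanism (LDM) of Liu, Lian and Zhao serves each layer of the network after removing some deeper buyers, which also cuts off everyone reachable only through them. It removes up to $K+\mu$ children of every buyer in the layer, where $\mu$ is a network parameter known in advance. We ask how many removals a layer needs in total. For deterministic, incentive compatible, individually rational, non-wasteful mechanisms without a deficit, the worst-case answer is exactly $K$. Our mechanism runs in polynomial time on arbitrary graphs and uses no prior information. Its welfare is at least the optimum of the network after some set of at most $K$ invited buyers is removed, and its revenue is at least that of VCG among the seller's neighbors. Under a common tie-breaking rule, its welfare is at least LDM's on every instance and for every valid $\mu$. We also show that LDM's extension from trees to graphs is not incentive compatible.

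## 1 Introduction

A seller who knows only a few buyers can run the Vickrey-Clarke-Groves (VCG) auction among them. A diffusion auction tries to do better by making it a dominant strategy for buyers to invite their neighbors. Full efficiency is then incompatible with avoiding a deficit [Takanashi et al., 2019], so buyers must be shielded from some of the competition they bring in.

For one item, little shielding is needed. In the information diffusion mechanism (IDM) of Li et al. [2017], the winner is the highest bidder left after at most one buyer is deleted from the network. The first two multi-unit extensions [Zhao et al., 2018; Kawasaki et al., 2020] turned out to be manipulable. Liu, Lian and Zhao [2022] then proposed LDM, which allows multi-unit demand and matches first-layer VCG in welfare and revenue. To decide the allocation of a layer $\mathcal L_l$, it removes up to $(K+\mu)|\mathcal L_l|$ buyers. Its authors suggest that smaller removed sets may exist, and they ask whether $\mu$ can be avoided.

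We treat the size of the removed set as a quantity to be minimized over all mechanisms. *Can it be bounded independently of the network, and what is the best bound?* Our results are as follows.

- We give the cut-based layered mechanism (CLM), which removes at most $K$ buyers for each layer on every graph. It is incentive compatible, individually rational and non-wasteful, and it earns at least the first-layer VCG revenue. It does not use $\mu$, and with common tie-breaking its welfare is never below LDM's (Section 4).
- No deterministic, incentive compatible, individually rational, non-wasteful mechanism without a deficit manages with $K-1$ removals. If only the total welfare guarantee is required, more than $K/10$ removals are still necessary (Section 5).
- LDM can be manipulated on a graph with a single triangle (Section 3).

Several multi-unit mechanisms have appeared since LDM. Guo et al. [2025] repair the mechanism of Kawasaki et al. for unit demand. MUDAN-$m$ [Fang et al., 2023] handles multi-unit demand and guarantees a $1/K$ fraction of the optimum among the buyers it explores. Li et al. [2024] obtain truthful, deficit-free combinatorial diffusion auctions, and Zhang et al. [2026] obtain approximate efficiency for bounded values by randomizing. Li et al. [2022] achieve efficiency when buyers have unit demand and all inviting is done by intermediaries who do not want the items. To our knowledge, no earlier truthful, deficit-free mechanism for multi-unit demand has a removal bound independent of the network.

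## 2 The Model

We use the model of Liu et al. [2022]. A seller $s$ has $K\ge1$ identical items and a nonempty set $r_s$ of neighbors in a finite set $N$ of buyers. Buyer $i$ has a private neighbor set $r_i$ and private marginal values $v_i^1\ge\dots\ge v_i^K\ge0$. Her value for $k$ units is $v_i(k)=v_i^1+\dots+v_i^k$. She reports a valuation $\hat v_i$ of this form and invites a set $\hat r_i\subseteq r_i$.

Invitations form a directed graph. An *invitation chain* is a directed path from $s$, and a buyer is *valid* if some chain reaches her. Layer $\mathcal L_l$ consists of the buyers at distance $l$ from $s$. We write $\mathcal L_{>l}$, $\mathcal L_{\le l}$ and so on for unions of layers, and $\mathcal L_l^{-i}$ for $\mathcal L_l\setminus\{i\}$.

A mechanism is deterministic and uses only the reports of valid buyers. It gives buyer $i$ a number $\pi_i$ of units and charges her $p_i\in\mathbb R$, both zero if she is invalid. Her utility is $v_i(\pi_i)-p_i$. The welfare is $\sum_i\hat v_i(\pi_i)$ and the revenue is $\sum_i p_i$.

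**Definition 1.** A mechanism is

- *individually rational* (IR) if reporting $v_i$ always gives nonnegative utility, whomever the buyer invites;
- *incentive compatible* (IC) if reporting $(v_i,r_i)$ is a dominant strategy;
- *non-wasteful* if it always allocates all $K$ units;
- *non-deficit* if its revenue is never negative.

Let $m_l=K-\sum_{i\in\mathcal L_{<l}}\pi_i$ be the number of units not taken by earlier layers. For $X\subseteq\mathcal L_{>l}$, let $Q_l(X)$ be the set of buyers in $\mathcal L_{\ge l}$ who have an invitation chain containing no member of $X$. This set includes all of $\mathcal L_l$.

**Definition 2.** A mechanism *removes at most $f$ buyers* if the following holds for every report profile and every nonempty layer $l$. There are a set $X\subseteq\mathcal L_{>l}$ with $|X|\le f$ and a welfare-maximizing allocation $\pi^*$ of $m_l$ units among $Q_l(X)$ such that

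- **(R1)** $\pi_i\le\pi_i^*$ for all $i\in\mathcal L_l$;
- **(R2)** $\sum_{i\in\mathcal L_{\ge l}}\hat v_i(\pi_i)\ge\sum_{i\in Q_l(X)}\hat v_i(\pi_i^*)$.

Condition (R1) says that the layer wins its units against everyone who remains. Condition (R2) says that the outcome is as good as the optimum of the remaining market. Both concern outcomes only, so the definition applies to mechanisms that do not work layer by layer. For example, IDM removes at most one buyer.

**Ties.** A *bid* is a reported marginal value $\hat v_i^k$ together with its label $(i,k)$. We call $\hat v_i^1$ the *first bid* of $i$. Bids are ordered by amount, and then by a fixed order on labels that puts $(i,k)$ above $(i,k+1)$. A *level* is any labeled nonnegative amount, or a lowest element $\bot$ of amount zero. Comparisons and maxima use this total order, while arithmetic uses amounts. We write $x^+=\max(x,0)$.

## 3 The Existing Mechanisms

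### 3.1 The Failure of LDM on Graphs

LDM works on a breadth-first search tree. For each $i\in\mathcal L_l$, it removes the set $C_i^{\mathcal P}$ of her children who have children. Among her other children, it removes the $K+\mu-|C_i^{\mathcal P}|$ with the highest first bids, or all of them if there are fewer. The parameter $\mu$ is *valid* if $\mu\ge\max_i|C_i^{\mathcal P}|$.

Let $E_l$ be the set of children that remain. Layer $l$ receives its share of an optimal allocation of the remaining units among $\mathcal L_l\cup E_l$. A buyer of the layer who receives nothing is paid the amount by which this optimum falls when she and her children are deleted.

**Proposition 1.** *For $K=1$ and every $\mu\ge1$, LDM is not IC on graphs, even when $\mu$ is valid before and after the deviation.*

*Proof.* The seller knows $g$, of value $1$, and $h$, of value $0$. Buyer $h$ knows $\mu$ buyers of value $10$, one buyer of value $9$, and two buyers $d,e$ of value $0$ who know each other.

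If $h$ invites everyone, all her children are leaves. The $\mu+1$ highest are removed, and her utility is $0$. If she does not invite $e$, then $e$ becomes a child of $d$. Now $d$ and the buyers of value $10$ are removed, and the buyer of value $9$ remains. Buyer $h$ is paid $9-1=8$. ∎

This contradicts the IC claim in Corollary 2 of Liu et al. [2022]. Their argument has a hidden neighbor reappear in her original layer, whereas $e$ reappears one layer deeper. The example does not affect their result on trees.

### 3.2 The Existing Mechanisms vs. Our Mechanism

We take the layer-by-layer order from LDM and resale rewards from IDM. As in IDM, a buyer's prices come from competitors who do not need her invitations. The resale price is set by the first excluded buyer, as in trade reduction [McAfee, 1992; Babaioff et al., 2020]. MUDAN also prevents potential winners from affecting their own competition, by postponing exploration behind them.

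There are two new ingredients. First, deeper demand is measured by counting vertex-disjoint paths to high bidders, for the whole layer at once. A minimum cut then plays the role of the removed set. Second, units passed to later layers carry a price floor. The floor is low enough that all of them will be sold, yet high enough that no later buyer can profit by changing how many are passed on.

## 4 Diffusion Auction Mechanism with $K$ Removed Buyers

For $S\subseteq\mathcal L_l$, a *path from $S$* is a directed path inside $\mathcal L_{>l}$ whose first buyer is invited by a member of $S$. It may consist of one buyer, and the inviter is not part of it. The path is *$z$-high* if its last buyer's first bid is above the level $z$. Define

$$\kappa_l(S,z)=\text{the maximum number of vertex-disjoint $z$-high paths from }S.$$

For $r\ge1$, let $y_l^r(S)$ be the least level $z$ with $\kappa_l(S,z)<r$. It is either $\bot$ or the first bid of a deeper buyer, and

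$$z<y_l^r(S)\iff\kappa_l(S,z)\ge r.\tag{1}$$

It is nonincreasing in $r$ and nondecreasing in $S$.

CLM handles each layer in three steps.

1. **Prices.** Buyer $i$ competes with the other bids in her layer and with the deeper demand that the other buyers reach.
2. **Allocation and payment.** She may also resell units at a price $q_l$ common to the layer. She keeps a unit only if her bid exceeds both its price and $q_l$.
3. **Floor.** The remaining units pass to the next layer with a floor $F_{l+1}$.

---

**Algorithm 1: Cut-based Layered Mechanism (CLM)**

Set $m_1=K$ and $F_1=\bot$. For $l=1,2,\dots$, while $m:=m_l>0$:

1. Set $q_l=y_l^{m+1}(\mathcal L_l)$.
2. For each $i\in\mathcal L_l$, let the list $B_i$ contain all bids of $\mathcal L_l^{-i}$ and the levels $y_l^1(\mathcal L_l^{-i}),\dots,y_l^m(\mathcal L_l^{-i})$. For $k=1,\dots,m$, set
$$a_i^k=\max\bigl(F_l,\ \text{the $(m-k+1)$-th highest entry of }B_i\bigr).$$
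3. *Serve* each bid $\hat v_i^k$ with $i\in\mathcal L_l$, $k\le m$ and $\hat v_i^k>\max(a_i^k,q_l)$. Let $\pi_i$ be the number of served bids of $i$, and charge
$$p_i=\sum_{k=1}^{\pi_i}a_i^k-\sum_{k=\pi_i+1}^{m}(q_l-a_i^k)^+.$$
4. Set $m_{l+1}=m-\sum_{i\in\mathcal L_l}\pi_i$. Let $c_1<\dots<c_m$ be the $m$ highest bids of the layer, called its *leading bids*. If all are served, set $F_{l+1}=F_l$. Otherwise let $c_\rho$ be the highest unserved one, and set
$$F_{l+1}=\max\bigl(F_l,\ c_\rho,\ y_l^{\rho+1}(\mathcal L_l)\bigr).$$

Buyers in unprocessed layers receive and pay nothing.

---

The prices $a_i^k$ are nondecreasing in $k$, so the served bids of $i$ are her first $\pi_i$ bids. Each $\kappa_l(S,z)$ is a maximum flow value, and only $\bot$ and the reported first bids need to be tried as levels. Hence CLM runs in polynomial time.

**Example.** Let $K=2$. The seller knows buyers 1 and 2. Buyer 1 invites 3 and 4, buyer 2 invites 5, and buyer 5 invites 6. In order, their valuations are
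$$(3,1),\quad(2,0),\quad(9,8),\quad(7,0),\quad(0,0),\quad(4,0).$$
Then $q_1=4$, and the prices of buyers 1 and 2 are $(2,4)$ and $(7,9)$. Neither is served, and buyer 1 is paid $2$. Both units pass on with floor $4$, and buyer 3 buys them for $4+7$. The welfare is $17$ and the revenue is $9$. LDM and first-layer VCG both have welfare $5$ and revenue $1$.

The following description of step 3 shows that the allocation is feasible.

**Observation 1.** *Only leading bids are served. A leading bid $c_r$ of buyer $i$ is served if and only if*
$$c_r>\max\bigl(F_l,\ q_l,\ y_l^r(\mathcal L_l^{-i})\bigr).$$

*Proof.* Let $b=\hat v_i^k$ with $k\le m$, and suppose that $d$ bids of $\mathcal L_l^{-i}$ are above $b$. The bid $b$ exceeds the $(m-k+1)$-th highest entry of $B_i$ exactly when at most $m-k$ entries are above it. By (1), this means
$$\kappa_l(\mathcal L_l^{-i},b)<r,\qquad\text{where }r=m-k-d+1.$$
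This requires $r\ge1$. Exactly $d+k-1=m-r$ bids of the layer are above $b$, so $r\ge1$ holds exactly when $b$ is leading, and then $b=c_r$. Now apply (1), noting that $b\ne y_l^r(\mathcal L_l^{-i})$. ∎

Thus $m_{l+1}$ is the number of unserved leading bids. If it is positive, then $m_{l+1}\le\rho\le m$, and

$$F_{l+1}\ge\max(F_l,q_l,c_r)\quad\text{for every unserved }c_r.\tag{2}$$

**Theorem 1.** *CLM is individually rational.*

*Proof.* Whatever she reports, a buyer $i$ in a processed layer $l$ has utility

$$\sum_{k\le\pi_i}(v_i^k-a_i^k)+\sum_{\pi_i<k\le m_l}(q_l-a_i^k)^+\ \le\ \sum_{k=1}^{m_l}\bigl(\max(v_i^k,q_l)-a_i^k\bigr)^+.\tag{3}$$

If $\hat v_i=v_i$, step 3 gives equality term by term. The right side is nonnegative. ∎

**Theorem 2.** *CLM is incentive compatible on every graph.*

For fixed $(m_l,F_l)$, a buyer cannot change her prices, and inviting can only raise $q_l$. The difficulty is that her report also enters the computations for all earlier layers. Appendix A.1 shows that any report giving her positive utility leads to the same $(m_l,F_l)$ as the truthful report.

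**Proposition 2.** *CLM never reaches an empty layer with units left. In particular, it is non-wasteful.*

The proof is in Appendix A.2. We now turn to the main guarantee. We use Menger's theorem [1927] in the following form. For two vertex sets in a finite directed graph, the maximum number of vertex-disjoint paths from the first to the second equals the minimum size of a vertex set meeting all such paths. One-vertex paths are allowed.

**Theorem 3.** *CLM removes at most $K$ buyers. For layer $l$, a set of at most $m_l$ buyers suffices.*

*Proof.* The claim is trivial if $m_l=0$. Otherwise $\kappa_l(\mathcal L_l,q_l)\le m_l$ by the definition of $q_l$. So some $X\subseteq\mathcal L_{>l}$ with $|X|\le m_l$ meets every $q_l$-high path from $\mathcal L_l$. Every invitation chain to a deeper buyer ends with a path from $\mathcal L_l$. Hence all bids of $Q_l(X)\setminus\mathcal L_l$ are at most $q_l$.

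Let $\pi^*$ serve the $m_l$ highest bids of $Q_l(X)$. It is optimal because marginal values diminish. A bid that CLM serves in layer $l$ is leading and above $q_l$, so $\pi^*$ serves it too. This is (R1).

The welfare of $\pi^*$ is at most $\sum_r\max(c_r,q_l)$. Under CLM, a served $c_r$ contributes $c_r=\max(c_r,q_l)$. For each unserved $c_r$, one unit is allocated later by Proposition 2. Floors never decrease, so that unit goes to a bid above $F_{l+1}\ge\max(c_r,q_l)$. This proves (R2). ∎

Taking $l=1$, CLM achieves at least the optimal welfare of the network with some set of at most $K$ buyers deleted, none of them in the first layer. In particular, it achieves at least the first-layer VCG welfare.

**Theorem 4.** *On every report profile, CLM earns at least the revenue of VCG among the seller's neighbors.*

**Theorem 5.** *Run LDM on any breadth-first search tree, with any valid $\mu$ and the tie-breaking order of Section 2. On every report profile, the welfare of CLM is at least the welfare of LDM.*

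These are proved in Appendices A.3 and A.4. The gap in Theorem 5 is unbounded. Suppose that the seller has $n>K$ neighbors who value every unit at $1$, and each has one child who values every unit at $M>1$. LDM has welfare $K$, while CLM has welfare $KM$. LDM's outcome satisfies Definition 2 only if all $n$ children are removed.

## 5 Lower Bounds on the Number of Removed Buyers

Both bounds use a tree in which the seller knows one buyer $h$, whose other neighbors are unit-demand leaves. Buyer $h$ can obtain everything for free by inviting nobody, so she acts as the owner of the items. We compare her compensation with what the leaves can be charged, in the manner of Myerson and Satterthwaite [1983].

For fixed reports of the leaves, let $u(x)$ and $\pi_h(x)$ be her truthful utility and allocation when she values every unit at $x$.

**Theorem 6.** *No IC, IR, non-wasteful, non-deficit mechanism removes at most $K-1$ buyers. This holds even on trees of depth two, and even if (R2) is not required.*

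*Proof.* Suppose that such a mechanism exists. Take $K$ leaves of value $2$ and $K$ leaves of value $1$, and put $\varepsilon=1/(3K)$.

If $h$ reports zero values and invites nobody, she receives all units and, by IR, pays at most zero. Hence IC gives $u(x)\ge Kx$.

After at most $K-1$ removals, at least $K+1$ leaves remain, including one of value $2$. By (R1), $\pi_h(2-\varepsilon)\le K-1$ and $\pi_h(1-\varepsilon)=0$. The type $1-\varepsilon$ may report $2-\varepsilon$, so
$$u(1-\varepsilon)\ge u(2-\varepsilon)-(K-1)\ge K+1-K\varepsilon.$$

Fix $x=1-\varepsilon$. Since $h$ receives no unit, she is paid at least $K+1-K\varepsilon$. By non-wastefulness and (R1) for layer 2, each leaf of value $2$ receives one unit. The same reasoning applies if one of them reports $1+\varepsilon$ instead. By IC and IR, each therefore pays at most $1+\varepsilon$. The other leaves pay at most zero. The revenue is at most $2K\varepsilon-1<0$, a contradiction. ∎

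Theorems 1–4 and 6, with Proposition 2, show that the optimal number of removals is exactly $K$. A linear number is needed even if we ask only for total welfare.

**Theorem 7.** *Suppose that an IC, IR, non-deficit mechanism always satisfies (R2) for $l=1$ with some set $X$ of at most $f$ buyers. Then $f>K/10$.*

*Proof.* Take $K$ leaves with values $b_j\in\{1,2\}$, and let $H$ of them have value $2$. If $h$ invites nobody and reports $\varepsilon>0$ per unit, (R2) gives her all units, and she pays at most $K\varepsilon$. Thus $u(2)\ge2K$. By IC, $u$ is convex with subgradient $\pi_h(x)$, so
$$u(0)=u(2)-\int_0^2\pi_h(x)\,dx\ \ge\ \int_0^2\bigl(K-\pi_h(x)\bigr)\,dx.$$

Let $0\le x<2$. The optimum after at most $f$ removals is at least $Kx+\sum_j(b_j-x)^+-f(2-x)$. The mechanism's welfare is at most $Kx+\sum_{j:\pi_j>0}(b_j-x)^+$. Therefore
$$\sum_{j:\pi_j=0}(b_j-x)^+\le f(2-x).$$
It follows that $K-\pi_h(x)\ge H-f$. For $x<1$, it also follows that $K-\pi_h(x)\ge K-f\frac{2-x}{1-x}$. Using the second bound on $[0,3/4]$ and the first on $[3/4,2)$ gives
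$$u(0)\ge\tfrac34K+\tfrac54H-(2+\ln4)f.$$

Now set $x=0$, so that $h$ is paid $u(0)$. Draw the $b_j$ independently and uniformly from $\{1,2\}$, and consider one leaf with the other values fixed. If she receives a unit at value $1$, then IC and IR limit her payment to $1$ at both values. Otherwise she pays at most $0$ at value $1$ and at most $2$ at value $2$. Either way, her expected payment is at most $1$.

Since $\mathbb E[H]=K/2$, non-deficit gives $\frac{11}{8}K-(2+\ln4)f\le K$. Hence $f\ge\frac{3K}{8(2+\ln4)}>K/10$. ∎

## 6 Conclusions

A truthful, deficit-free auction for $K$ units needs to shield each layer from only $K$ deeper buyers and those they cut off, whatever the size or shape of the network. CLM attains this bound without prior information, and the bound is exact for deterministic, individually rational, non-wasteful mechanisms.

The removal guarantee adds nothing to first-layer VCG when $K$ deeper buyers separate the first layer from everyone else. We also claim no revenue comparison with LDM. It remains open where the threshold lies between $K/10$ and $K$ when only total welfare is constrained, and whether a bounded number of removals suffices for heterogeneous items.

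## References

- M. Babaioff, K. Goldner and Y. A. Gonczarowski. Bulow-Klemperer-style results for welfare maximization in two-sided markets. *SODA*, 2020.
- Y. Fang, M. Zhang, J. Liu, B. Khoussainov and M. Xiao. Multi-unit auction over a social network. arXiv:2302.08924, 2023.
- Y. Guo, D. Hao, B. Li, M. Xiao and B. Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.
- T. Kawasaki, N. Barrot, S. Takanashi, T. Todo and M. Yokoo. Strategy-proof and non-wasteful multi-unit auction via social network. *AAAI*, 2020.
- B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. *AAAI*, 2017.
- B. Li, D. Hao and D. Zhao. Multi-unit diffusion auctions with intermediaries. arXiv:2203.07796, 2022.
- X. Li, M. Li, Y. Cao and D. Zhao. Combinatorial diffusion auction design. arXiv:2410.22765, 2024.
- H. Liu, X. Lian and D. Zhao. Diffusion multi-unit auctions with diminishing marginal utility buyers. arXiv:2201.08616, 2022. Extended abstract in *AAMAS*, 2023.
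- R. P. McAfee. A dominant strategy double auction. *Journal of Economic Theory* 56, 1992.
- K. Menger. Zur allgemeinen Kurventheorie. *Fundamenta Mathematicae* 10, 1927.
- R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29, 1983.
- S. Takanashi, T. Kawasaki, T. Todo and M. Yokoo. Efficiency in truthful auctions via a social network. arXiv:1904.12422, 2019.
- X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.
- D. Zhao, B. Li, J. Xu, D. Hao and N. R. Jennings. Selling multiple items via social networks. *AAMAS*, 2018.

## Appendix A: Proofs Omitted from Section 4

### A.1 Incentive Compatibility

Fix a valid buyer $j\in\mathcal L_t$ and the reports of all other buyers. Her report affects neither her validity nor the layers $\mathcal L_1,\dots,\mathcal L_t$.

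Let $l\le t$. A directed path of buyers that starts at an invitee of $\mathcal L_l$ and avoids $\mathcal L_{\le l}$ consists of valid buyers, so it automatically lies in $\mathcal L_{>l}$. This has two consequences.

- The count $\kappa_t(\mathcal L_t^{-j},z)$ does not depend on her report. The count $\kappa_t(\mathcal L_t,z)$ does not depend on her bids and is nondecreasing in her invitation set.
- For $l<t$ and $S\subseteq\mathcal L_l$, let $\kappa_l^*(S,z)$ be the maximum number of disjoint paths from $S$, each of which is $z$-high or ends at $j$. This number does not depend on her report, because a path through $j$ can be stopped at $j$.

Say that a report of $j$ *covers* the level $z$ if
$$\hat v_j^1>z\qquad\text{or}\qquad\kappa_t(\mathcal L_t,z)>\kappa_t(\mathcal L_t^{-j},z).$$
The first lemma shows that all reports covering $z$ look the same to earlier layers at levels up to $z$.

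**Lemma 1.** *If the report of $j$ covers $z$, then $\kappa_l(S,z')=\kappa_l^*(S,z')$ for all $l<t$, $S\subseteq\mathcal L_l$ and $z'\le z$.*

*Proof.* This is immediate if $\hat v_j^1>z$. So assume that the second covering condition holds. Write $\kappa=\kappa_l(S,z')$. Clearly $\kappa_l^*(S,z')\ge\kappa$; suppose that the inequality is strict.

By Menger's theorem, a set $X\subseteq\mathcal L_{>l}$ of size $\kappa$ meets every $z'$-high path from $S$. Take $\kappa+1$ disjoint paths counted by $\kappa_l^*(S,z')$. At most $\kappa$ are $z'$-high and at most one ends at $j$. So exactly $\kappa$ are $z'$-high, and each of these contains exactly one member of $X$. The remaining path ends at $j$ and avoids $X$.

Let $U$ be the set of buyers reached by paths from $S$ that avoid $X$. Then:

- $j\in U$;
- no buyer in $U$ has a first bid above $z'$;
- every buyer of $\mathcal L_{>l}$ invited by a member of $U$ lies in $U\cup X$.

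For $x\in X\cap\mathcal L_{>t}$, consider the chosen path through $x$. It starts in $\mathcal L_{l+1}\subseteq\mathcal L_{\le t}$, so it has a last buyer in $\mathcal L_{\le t}$ before $x$. That buyer invites a member of $\mathcal L_{>t}$ and thus lies in $\mathcal L_t$. She is not $j$, because $j$ lies on another chosen path. Let $R_x$ be the segment after her, up to and including $x$. The segments $R_x$ are disjoint paths from $\mathcal L_t^{-j}$, and $R_x\subseteq U\cup\{x\}$.

Now take a maximum family of disjoint $z$-high paths from $\mathcal L_t$, and treat each path $P$ as follows.

**Case 1.** $P$ avoids $U\cup X$. Since $j\in U$, its first buyer is not invited by $j$. So $P$ is already a path from $\mathcal L_t^{-j}$, and we keep it.

**Case 2.** $P$ meets $U\cup X$. Let $x$ be its last buyer in this set. If $x\in U$, then $x$ is not the end of $P$, since $z\ge z'$. Her successor would then lie in $U\cup X$, which is impossible. Hence $x\in X\cap\mathcal L_{>t}$. Replace the part of $P$ up to $x$ by $R_x$.

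Different paths use different segments $R_x$, and everything outside these segments avoids $U\cup X$. We obtain equally many disjoint $z$-high paths from $\mathcal L_t^{-j}$. This contradicts the covering condition. ∎

The second lemma shows that the earlier layers' outcome for $(m_t,F_t)$ depends only on levels up to the floor.

**Lemma 2.** *Suppose that two reports of $j$ give the same $\kappa_l(S,z')$ for all $l<t$, $S\subseteq\mathcal L_l$ and $z'\le z$. If the first run processes layer $t$ with $F_t\le z$, then the second processes it with the same $(m_t,F_t)$.*

*Proof.* We show by induction that $(m_l,F_l)$ agrees in the two runs for $l\le t$. This is clear for $l=1$. Suppose that it agrees for some $l<t$. The leading bids of layer $l$ are then the same in both runs. Moreover, any $y_l^r(S)$ that is at most $z$ in the first run is identical in the second.

The first run passes units on, so its index $\rho$ is defined. Both $c_\rho$ and $y_l^{\rho+1}(\mathcal L_l)$ are at most $F_{l+1}\le z$. Apply Observation 1 to a leading bid $c_r$ of a buyer $i$.

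If $r>\rho$, then $q_l$ and $y_l^r(\mathcal L_l^{-i})$ are at most $y_l^{\rho+1}(\mathcal L_l)\le z$. They are identical in the two runs, so $c_r$ is served in both.

If $r\le\rho$, then $c_r\le z$. By (1), the bid is served exactly when
$$c_r>F_l,\qquad\kappa_l(\mathcal L_l,c_r)\le m_l,\qquad\kappa_l(\mathcal L_l^{-i},c_r)<r.$$
These conditions agree in the two runs.

So the same bids are served, and $m_{l+1}$, $\rho$ and $F_{l+1}$ agree. ∎

*Proof of Theorem 2.* By Theorem 1, we only need to consider a report that gives $j$ positive utility. Under it, layer $t$ is processed. Write $m$, $F$, $a^k$ and $\hat q$ for the resulting supply, floor, prices of $j$ and resale price. By step 2, $a^1\ge F$ and $a^1\ge y_t^m(\mathcal L_t^{-j})$.

We claim that this report and the truthful report both cover $a^1$.

**Case 1.** $\hat q>a^1$. By (1), $\kappa_t(\mathcal L_t,a^1)\ge m+1$, while $\kappa_t(\mathcal L_t^{-j},a^1)<m$. Both inequalities remain true when $j$ invites all her neighbors.

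**Case 2.** $\hat q\le a^1$. She receives no resale reward, so positive utility requires a served bid. Thus $\hat v_j^1>a^1$. By (3), positive utility also requires $v_j^1>a^1$.

By Lemma 1, the two reports satisfy the hypothesis of Lemma 2 with $z=a^1$. So the truthful run reaches layer $t$ with the same $(m,F)$. The list $B_j$ does not depend on her report, so her prices are the same too. The truthful resale price $q$ is at least $\hat q$. Her truthful utility is therefore
$$\sum_{k=1}^m\bigl(\max(v_j^k,q)-a^k\bigr)^+\ \ge\ \sum_{k=1}^m\bigl(\max(v_j^k,\hat q)-a^k\bigr)^+.$$
By (3), the right side is at least her utility from the deviation. ∎

### A.2 Non-wastefulness

*Proof of Proposition 2.* We prove by induction on $l$ that, if $m_{l+1}>0$, at least $m_{l+1}$ buyers of $\mathcal L_{>l}$ have first bids above $F_{l+1}$. Since there are finitely many layers, this suffices. Recall that $m_{l+1}\le\rho$.

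**Case 1.** $F_{l+1}=y_l^{\rho+1}(\mathcal L_l)>F_l$. Apply (1) at the highest level below $F_{l+1}$ that is a reported first bid or $\bot$. This gives $\rho+1$ deeper buyers with first bids at least $F_{l+1}$. Bids are distinct in our order, so at least $\rho$ of these are above $F_{l+1}$.

**Case 2.** $F_{l+1}=c_\rho>F_l$. Let $i$ own this bid. It is unserved, so Observation 1 gives
$$c_\rho<\max\bigl(q_l,y_l^\rho(\mathcal L_l^{-i})\bigr)\le y_l^\rho(\mathcal L_l).$$
By (1), at least $\rho$ deeper buyers have first bids above $c_\rho$.

**Case 3.** $F_{l+1}=F_l$. Then $c_\rho\le F_l$, so $F_l\ne\bot$ and $l\ge2$. By induction, at least $m_l$ buyers of $\mathcal L_{\ge l}$ have first bids above $F_l$. Every bid of layer $l$ above $c_\rho$ is served, so each of these buyers who lies in layer $l$ takes at least one unit. At least $m_{l+1}$ of them therefore lie in $\mathcal L_{>l}$. ∎

### A.3 Revenue

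**Observation 2.** *If $\kappa:=\kappa_l(\mathcal L_l,z)\ge m\ge1$, then $\sum_{i\in\mathcal L_l}\bigl(m-\kappa_l(\mathcal L_l^{-i},z)\bigr)^+\le m$.*

*Proof.* Take $\kappa$ disjoint $z$-high paths, and assign each to one buyer of $\mathcal L_l$ who invites its first member. If $i$ is assigned $g_i$ paths, then $\kappa_l(\mathcal L_l^{-i},z)\ge\kappa-g_i$. Since $(\kappa-m)(\kappa-g_i)\ge0$, we have $(m-\kappa+g_i)^+\le mg_i/\kappa$. Sum over $i$. ∎

Fix a processed layer $l$, and write $m,F,q$ for $m_l,F_l,q_l$. For a leading bid $c_r=\hat v_i^k$, let $w_r$ be the $(m-k+1)$-th highest bid of $\mathcal L_l^{-i}$, or $\bot$ if $i$ is alone in her layer. The VCG revenue for $m$ units within the layer is $\sum_r w_r$.

We have $w_r\le a_i^k$ and $w_r<c_r$. Also, $w_r$ is not leading: if it is a bid, then $k$ bids of $i$ and $m-k$ other bids are above it.

**Lemma 3.** $\displaystyle\sum_{i\in\mathcal L_l}\sum_{k=1}^m(q-a_i^k)^+\le\sum_{r=1}^m\bigl(q-\max(w_r,F)\bigr)^+.$

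*Proof.* Both sides vanish unless $q$ exceeds $F$ in amount. Let $z$ be a real number strictly between these amounts and different from the amount of every bid. Let $d_i$ be the number of bids of $\mathcal L_l^{-i}$ above $z$. By step 2 and (1),
$$\#\{(i,k):a_i^k<z\}=\sum_{i\in\mathcal L_l}\bigl(m-d_i-\kappa_l(\mathcal L_l^{-i},z)\bigr)^+.\tag{4}$$
We show that this is at most $\#\{r:w_r<z\}$.

**Case 1.** At most $m$ bids of the layer exceed $z$. No $w_r$ is leading, so all $m$ of them are below $z$. Since $z<q$, we have $\kappa_l(\mathcal L_l,z)>m$. Observation 2 then bounds (4) by $m$.

**Case 2.** More than $m$ bids of the layer exceed $z$. All leading bids then exceed $z$, so buyers other than $i$ own at most $d_i$ of them. Hence each bid $\hat v_i^k$ with $k\le m-d_i$ is leading. Its $w_r$ is below $z$ because $m-k+1>d_i$. So $\#\{r:w_r<z\}\ge\sum_i(m-d_i)^+$, which is at least (4).

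Integrating over $z$ from $F$ to $q$ proves the lemma, since every $a_i^k$ is at least $F$. ∎

*Proof of Theorem 4.* The payment rule can be written as
$$p_i=\sum_{k\le\pi_i}\max(a_i^k,q)-\sum_{k=1}^m(q-a_i^k)^+.$$
A served $c_r$ contributes at least $\max(w_r,F,q)$ to the first sum. For an unserved $c_r$, inequality (2) gives $F_{l+1}\ge\max(w_r,F,q)$. Together with Lemma 3, this yields
$$\sum_{i\in\mathcal L_l}p_i+m_{l+1}F_{l+1}\ \ge\ \sum_r\max(w_r,F,q)-\sum_r\bigl(q-\max(w_r,F)\bigr)^+=\sum_r\max(w_r,F).$$

For $l=1$, the right side is the first-layer VCG revenue. For $l\ge2$, it is at least $m_lF_l$. Add these inequalities over the processed layers. The terms $m_lF_l$ cancel, and no units remain at the end. ∎

### A.4 Comparison with LDM

*Proof of Theorem 5.* Let $n_l$ be the number of units that LDM has left at layer $l$, and put $\Delta_l=m_l-n_l$. Then $\Delta_1=0$. Suppose that CLM processes layer $l$ and that $\Delta_l\ge0$. Let $T$ and $T'$ be the sets of bids served in this layer by LDM and CLM respectively.

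A buyer $e\in E_l$ has at least $K$ removed siblings with higher first bids. Together with $e$, they form at least $m_l+1$ disjoint one-buyer paths from $\mathcal L_l$. Hence $q_l\ge\hat v_e^1$, and every bid in $T'$ is above every bid of $E_l$.

It follows that a bid of $T'$ among the $n_l$ highest of the layer belongs to $T$. All bids of $T'$ are among the $m_l$ highest, so
$$\alpha:=|T'\setminus T|\le\Delta_l.$$
With $\beta=|T\setminus T'|$, we obtain $\Delta_{l+1}=\Delta_l-\alpha+\beta\ge0$. By induction, $\Delta_l\ge0$ throughout.

Bids in $T'\setminus T$ are above $F_l$. Bids in $T\setminus T'$ are leading bids that CLM does not serve, so they are at most $F_{l+1}$ by (2). Using $\alpha\le\Delta_l$ and $F_l\le F_{l+1}$, we get
$$\sum_{b\in T'}b-\sum_{b\in T}b\ \ge\ \alpha F_l-\beta F_{l+1}\ \ge\ \Delta_lF_l-\Delta_{l+1}F_{l+1}.$$

After the last layer processed by CLM, we have $m_{l+1}=0$, and hence $n_{l+1}=\Delta_{l+1}=0$. So LDM has also finished. Summing over the processed layers, the right side telescopes to zero. ∎
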